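# Sampling Large-$q$ Potts Models with Delocalized Signed Couplings Nearly up to the Ordering Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-field $q$-state Potts model on $n$ sites whose coupling matrix $J$ has operator norm at most $R\ge1$ and entries of either sign and size at most $(\log n)^{-2}$. Nothing is assumed about rank, row sums or randomness, so Potts spin glasses are included. Let $\rho(J)$ be the largest interaction energy per site of a set of sites in a common state. Fix $q$ and $R$ and let $n$ be large. We prove that if $\rho(J)\le\log q-12\log R-C_0$, where $C_0$ is a universal constant, then an annealed auxiliary Gaussian sampler reaches total variation error $n^{-5}$ in $O(n\log n)$ iterations. This condition requires $q$ to be large. It is sharp up to the additive terms in two senses. When $q\ge e^{C_0+1}R^{12}$, every model in the class with $\rho(J)\ge\log q+5$ is ordered, and the order parameter jumps. Also, sampling is NP-hard already for $\rho(J)\le\log q+1$. For matrices with such entries, the computational threshold in operator norm is therefore $2\log q+O(\log\log q)$, whereas earlier spectral conditions stop at a constant. The absence of a field is essential: a uniform field of size $n^{-0.49}$ makes sampling NP-hard at every norm above $2$.

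**Keywords:** Potts models, auxiliary Gaussian variables, simulated annealing, spin glasses, computational phase transitions

## 1 Introduction

The Potts model with $q$ states and no external field is the distribution on $[q]^n$ given by
$$\mu(x)=\frac1{\mathcal Z(J)}\exp\Big(\frac12\sum_{i,j=1}^nJ_{ij}1\{x_i=x_j\}\Big),\qquad J=\beta A.\tag{1}$$
Here $\beta>0$ is the inverse temperature, and $A$ is symmetric with zero diagonal and entries of either sign.

The auxiliary Gaussian (AG) sampler of Martens and Sutskever (2010) adjoins a Gaussian variable given which the sites are independent. It can be run for every $A$. Margossian, Zhong and Mukherjee (2021) give an efficient version for Potts models. They prove $O(\log n)$ mixing when the absolute row sums of a diagonal shift of $J$ are below $4/q$. With a permutation step, they prove the same for the complete graph at $\beta>q$. These bounds cover neither the metastable range of temperatures nor the Sherrington–Kirkpatrick (SK) model, whose row sums grow like $\sqrt n$. They also ask how the sampler should be combined with tempering to reach cold systems. We study how cold it can go for a general signed matrix.

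The known guarantees for general signed matrices are spectral (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022; Chen and Eldan, 2022). For Potts models, Caputo, Chen and Parisi (2025) prove fast mixing of the heat bath when $\lambda_{\max}(J)-\lambda_{\min}(J)<2$. For $q=2$ sampling is NP-hard beyond this value (Galanis, Kalavasis and Kandiros, 2024), although a bounded number of larger eigenvalues can be accommodated (Koehler, Lee and Risteski, 2022). These arguments are uniform in the external field. A field can suppress all states but two, so they cannot improve as $q$ grows.

The complete graph suggests that much more should be true. There, worst-case mixing becomes exponentially slow at $\beta_u(q)\sim\log q$ (Cuff et al., 2012), but the model stays disordered up to
$$\beta_o(q)=\frac{2(q-1)}{q-2}\log(q-1)\sim2\log q,\qquad\beta_o(2)=2.$$
Efficient samplers beyond the onset of metastability are known for the complete graph (Blanca, Gheissari and Zhang, 2024), and for lattices and expanders with large $q$ (Borgs et al., 2020; Carlson et al., 2022). They rely on the geometry of the graph and on nonnegative couplings.

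Our results concern matrices with $\|J\|\le R$ and entries at most $(\log n)^{-2}$, for $n$ large. They are stated in terms of
$$\operatorname{den}(S)=\frac1{2|S|}\sum_{i,j\in S}J_{ij},\qquad\rho(J)=\max_{\emptyset\ne S\subseteq[n]}\operatorname{den}(S)\in\big[0,\tfrac12\lambda_{\max}(J)\big].$$

Our first result is algorithmic. The annealed AG sampler runs in polynomial time whenever $\rho(J)\le\log q-12\log R-C_0$. For the Potts SK model with large $q$, this reaches $\beta=(1-o(1))\log q$, while the spectral condition gives $\beta<1/2$.

Our second result shows that this is nearly all of the disordered phase. When $q$ is large compared with $R^{12}$, each model in the class has a discontinuous ordering transition at $\rho(J)=\log q+O(1+\log R)$. For ferromagnets, the balance between energy per site and $\log q$ is a familiar large-$q$ principle (Juhász, Rieger and Iglói, 2001). We prove it for signed couplings with unbounded row sums.

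Our third result shows that no efficient algorithm does substantially better on this class unless NP = RP. Sampling is NP-hard at every norm above $\beta_o(q)$. With a polynomially small external field, it is NP-hard at every norm above $2$.

## 2 Annealing the Auxiliary Gaussian Sampler

Encode $x$ by the $n\times q$ matrix $y$ with $y_{ia}=1\{x_i=a\}$, and write $y_a$ for its columns. Suppose $\|J\|\le R$, where $\|\cdot\|$ is the operator norm. Choose $B=J+\lambda I$ positive definite with $\|B\|\le3R$. Any $\lambda\in(|\lambda_{\min}(J)|,2R]$ will do. One iteration of the AG sampler has two steps:

1. Draw $Z_a\sim N(y_a,B^{-1})$ independently for $a\in[q]$.
2. Draw the $X_i$ independently, with $\mathbb P(X_i=a\mid Z)\propto\exp((BZ_a)_i)$.

This is a Gibbs sampler for a joint law of $(X,Z)$ with $X\sim\mu$. Its transition operator $Pf=\mathbb E[\mathbb E[f(X)\mid Z]\mid X]$ is reversible for $\mu$.

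> **Algorithm 1 (annealed AG sampler).** The input is $J$, $B$, $R$ and an accuracy $\epsilon$.
>
> 1. Set $K=\lceil Rn\rceil$ and $t_*=\lceil2e^{6R}\log(3K/\epsilon)\rceil$.
> 2. Draw $x$ uniformly from $[q]^n$.
> 3. For $k=1,\dots,K$, update $x$ by $t_*$ AG iterations with the matrix $(k/K)B$.
> 4. Return $x$.

One factorization of $B$ serves all stages, and each iteration costs $O(qn^2)$ operations.

## 3 Theoretical Analysis

We work under the assumption
$$\|J\|\le R,\qquad\max_{i,j}|J_{ij}|\le\omega^{-2},\qquad R\ge1,\quad\omega\ge\log n.\tag{A}$$
This does not make the model weakly coupled: $J$ may have full rank, and $\sum_jJ_{ij}^2$ may be of order $R^2$. Set
$$D=\log q-12\log R-C_0,$$
where $C_0$ is a universal constant fixed in Section 4.1. Throughout, $n_0$ is a threshold depending only on $q$ and $R$.

**Theorem 1.** *Assume (A), $n\ge n_0$ and $\rho(J)\le D$.*

*(i) If a distribution $\nu$ satisfies $\nu\le M\mu$ pointwise, then for all $t\in\mathbb N$,*
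$$\|\nu P^t-\mu\|_{\rm TV}\le\frac M2\Big(\exp\big(-\tfrac12e^{-6R}t\big)+e^{-8\omega}\Big).$$

*(ii) For $\epsilon\in[e^{-5\omega},1)$, the output of Algorithm 1 is within $\epsilon$ of $\mu$ in total variation. The algorithm uses $O(Re^{6R}n\log(n/\epsilon))$ iterations.*

*(iii) For $\epsilon\in[e^{-\omega},1)$, one can estimate $\mathcal Z(J)$ within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in time polynomial in $n$ and $1/\epsilon$.*

To describe the transition, we use the order parameter
$$m(x)=\max\{\operatorname{den}(S):S\ne\emptyset,\ x\text{ is constant on }S\}\le\rho(J).$$

**Theorem 2.** *Assume (A), $n\ge n_0$ and $D\ge1$, and let $X\sim\mu$.*

*(i) Whatever the value of $\rho(J)$, $\ \mathbb P(1/8<m(X)\le D)\le e^{-\omega}$.*

*(ii) If $\rho(J)\le D$, then $\mathbb P(m(X)\le1/8)\ge1-e^{-\omega}$.*

*(iii) If $\rho(J)\ge\log q+5$, then $\mathbb P(m(X)>D)\ge1-e^{-\omega}$.*

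We call a sampling problem *NP-hard* if a randomized polynomial-time sampler with total variation error $1/2$, for all rational inputs, would imply NP = RP.

**Theorem 3.** *(i) Fix $q\ge2$ and $\gamma>\beta_o(q)$. Sampling from (1) is NP-hard for matrices with $\|J\|\le\gamma$ and $\max|J_{ij}|\le n^{-1/2}$.*

*(ii) Fix $q\ge3$, $\gamma>2$ and $\kappa\in(0,1/2)$. Sampling from the law proportional to $\mu(x)\exp(h\sum_i1\{x_i\le2\})$ is NP-hard for $\|J\|\le\gamma$, $\max|J_{ij}|\le(\log n)^{-2}$ and $0\le h\le n^{-\kappa}$.*

Since $\beta_o(q)<2\log q+2$, the instances in (i) can be taken with $\rho(J)\le\log q+1$. Taking $R=2\log q$ in Theorem 1 gives the following.

**Corollary 4.** *Fix $q$, and consider zero-field models with $\max|J_{ij}|\le(\log n)^{-2}$. Sampling with error $n^{-5}$ takes polynomial time if*
$$\|J\|\le2\log q-24\log(2\log q)-2C_0 .$$
*Sampling is NP-hard if norms up to $2\log q+2$ are allowed.*

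**Remark (examples).** Fix a large $q$ and let $n\to\infty$.

- *SK model.* If $A_{ij}\sim N(0,1/n)$, then with high probability $\|A\|=2+o(1)$ and we may take $\omega=n^{1/5}$. Theorem 1 covers $\beta<\log q-12\log(2\log q)-C_0$. More precisely, Theorems 1 and 2 place both the reach of the sampler and the transition at $\beta\rho(A)=\log q+O(\log\log q)$. Mourrat (2024) showed that the symmetry between states can break in this model when $q$ is large.
- *Hopfield model.* With a number of patterns proportional to $n$, the matrix is not approximately low-rank. Its norm is bounded and its entries are $O(\sqrt{\log n/n})$ with high probability, so the theorems apply.
- *Regular graphs.* If $A$ is the adjacency matrix of a $d$-regular graph divided by $d$, then $\rho(A)=1/2$. For $d\ge\beta(\log n)^2$, Theorem 1 covers $\beta\le2\log q-O(\log\log q)$ without any expansion hypothesis.

**Remark (heat bath and worst-case starts).** The sites are independent given $Z$, so the Efron–Stein inequality gives
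$$\mathbb E\operatorname{Var}(f\mid Z)\le\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i}).$$
Combined with (9) below, this shows that Theorem 1 also holds with each AG iteration replaced by $n$ random-site heat bath updates. It also shows that the spectral gap of the AG sampler is at most $n$ times that of the heat bath. Hence on the complete graph both chains mix exponentially slowly from a worst-case start when $\beta>\beta_u(q)$. That is about half of the range in Theorem 1.

## 4 Proofs of Theorems 1 and 2

The argument has three steps. First, if the sites in any two states span a submatrix of small norm, then exchanging two states is governed by a high-temperature Ising model with no field. This bounds the interaction between a set of sites and its complement. Second, a Peierls argument removes small certificates of atypical behavior until that bound applies. It shows that the sites in a given state resemble a sparse random set. Third, exchanging states between two replicas gives a covariance bound, from which mixing follows.

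The first exchange underlies the algorithm of Wang, Swendsen and Kotecký (1989). The second is used by Houdayer (2001), and for mixing bounds within a phase by Paliy and Sohn (2026). The passage from typical covariance bounds to annealing follows Chen and Eldan (2022) and Huang et al. (2025).

### 4.1 Notation and preliminary lemmas

We write $|\cdot|$ for cardinality and for the Euclidean norm of an array. The principal submatrix of $J$ on $S$ is $J_S$, and its norm increases with $S$.

We identify a partial assignment $\xi\in[q]^T$, $T\subseteq[n]$, with the set $\{(i,\xi_i):i\in T\}$, so that $|\xi|=|T|$. Its *classes* are the sets $\xi^{-1}(a)$. We call $\xi$ *diffuse* if $\|J_S\|\le1/4$ for every union $S$ of two classes. A diffuse $x\in[q]^n$ has $m(x)\le1/8$. Define
$$H(\xi)=\frac12\sum_{i,j\in T}J_{ij}\Big(1\{\xi_i=\xi_j\}-\frac1q\Big),\qquad\mathcal Z_T=\sum_{\xi\in[q]^T}e^{H(\xi)},\qquad\mu_T=e^H/\mathcal Z_T .$$
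Then $\mu=\mu_{[n]}$. The next two lemmas are proved in the Appendix.

**Lemma 5.** *Let $s\in\{\pm1\}^k$ have law proportional to $\exp(s'Qs/2)$, where $Q$ is symmetric and $\|Q\|\le1/4$. For all $g\in\mathbb R^k$,*
$$\mathbb E\langle g,s\rangle^2\le2|g|^2,\qquad\mathbb Ee^{\langle g,s\rangle}\le e^{|g|^2}.$$

**Lemma 6.** *(a) There is a universal $c_1\in(0,1)$ with the following property. Under (A), for $n\ge n_0$, there is a family $\mathcal G$ of nonempty subsets of $[n]$ such that every $S$ with $\|J_S\|>1/4$ contains a member of $\mathcal G$, and*
$$\sum_{G\in\mathcal G}(c_1R^{-6})^{|G|}\le e^{-20\omega}.$$

*(b) Let a finite set carry nonnegative weights with total at most $R^2t$. There is a family of nonempty subsets $W$ such that every set of weight greater than $t$ contains one of them, and $\sum_W(110R^2)^{-|W|}\le1/4$.*

Put $p=e^{D+3}/q=e^{3-C_0}R^{-12}$. We fix $C_0$ so large that, for all $R\ge1$,
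$$2p\le2\sqrt p\le c_1R^{-6},\qquad p\le(110R^2)^{-1}.\tag{2}$$
For the rest of this section we assume (A), $n\ge n_0$ and $D\ge0$, as holds in both theorems. In particular $q\ge4R^2$. Splitting $H(\xi)$ over the classes of $\xi$ gives
$$H(\xi)\le\Big(m(x)+\frac R{2q}\Big)|\xi|\le\Big(m(x)+\frac12\Big)|\xi|\qquad\text{whenever }\xi\subseteq x\in[q]^n.\tag{3}$$

### 4.2 The interaction between a set and its complement

Fix $\xi\in[q]^T$ and let $U=[n]\setminus T$. The field that $\xi$ exerts on $U$ is
$$h_{j,a}=\sum_{i\in T}J_{ij}\Big(1\{\xi_i=a\}-\frac1q\Big),\qquad j\in U,\ a\in[q].$$
It satisfies, for all $x\in[q]^U$,
$$\sum_ah_{j,a}=0,\qquad|h|^2\le R^2|T|,\qquad H(\xi\cup x)=H(\xi)+\sum_{j\in U}h_{j,x_j}+H(x).\tag{4}$$

For fixed $x$, the first two terms of the last expression have mean zero when $\xi$ is uniform. For fixed $\xi$, the middle term has mean zero under $\mu_U$, whose one-site marginals are uniform. Jensen's inequality therefore gives
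$$\mathcal Z_{[n]}\ge q^{|T|}\mathcal Z_U,\qquad\mathcal Z_{[n]}\ge e^{H(\xi)}\mathcal Z_U.\tag{5}$$
Define
$$\mathcal E_\xi=\Big\{x\in[q]^U:\ x\text{ is diffuse and }\sum_{j\in U}h_{j,x_j}^2\le|T|\Big\}.$$

**Lemma 7.** $\displaystyle\sum_{x\in\mathcal E_\xi}e^{H(\xi\cup x)}\le e^{H(\xi)+2|T|}\,\mathcal Z_U.$

*Proof.* Identify the states with the residues modulo $q$. For each residue $k$, set
$$L_k=\sum_{j\in U}(h_{j,x_j}-h_{j,k-x_j}),\qquad V_k=\sum_{j\in U}(h_{j,x_j}-h_{j,k-x_j})^2 .$$
As $k$ varies, $k-x_j$ takes each value once. By (4), on $\mathcal E_\xi$,
$$\frac1q\sum_kL_k=\sum_jh_{j,x_j},\qquad\frac1q\sum_kV_k=\sum_jh_{j,x_j}^2+\frac{|h|^2}q\le2|T|.$$
Let $\mathcal A_k$ be the event that $\|J_S\|\le1/4$ for each of the sets $S=x^{-1}(a)\cup x^{-1}(k-a)$. It contains $\mathcal E_\xi$. By convexity of the exponential,
$$1_{\mathcal E_\xi}\exp\Big(\sum_jh_{j,x_j}\Big)\le e^{2|T|}\cdot\frac1q\sum_k1_{\mathcal A_k}e^{L_k-V_k}.\tag{6}$$

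Fix $k$, let $x\sim\mu_U$, and condition on the orbit $\{x_j,k-x_j\}$ of every $x_j$ under the involution $a\mapsto k-a$. This determines $V_k$ and $1_{\mathcal A_k}$. Label the two elements of each nontrivial orbit by $+1$ and $-1$. For a site $j$ with such an orbit, let $s_j$ be the label of $x_j$.

If $i$ and $j$ have the same nontrivial orbit, then $1\{x_i=x_j\}=(1+s_is_j)/2$. Otherwise this indicator is fixed by the conditioning. So $s$ is a zero-field Ising model whose matrix is block diagonal, with one block $J_S/2$ for each nontrivial orbit. On $\mathcal A_k$ this matrix has norm at most $1/8$.

Moreover $L_k=\langle g,s\rangle$ for a vector $g$ that is fixed by the conditioning and has $|g|^2=V_k$. Lemma 5 gives $\mathbb E_{\mu_U}[1_{\mathcal A_k}e^{L_k-V_k}]\le1$. Taking expectations in (6) and using (4) proves the lemma. ∎

### 4.3 A Peierls bound

**Proposition 8.** *Let $X\sim\mu$. For every partial assignment $\xi_0$,*
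$$\mathbb P(\xi_0\subseteq X,\ m(X)\le D)\le2p^{|\xi_0|}.\tag{7}$$
*Consequently,*
$$\mathbb P(X\text{ is not diffuse},\ m(X)\le D)\le2q^2e^{-20\omega}.\tag{8}$$

*Proof.* We use two kinds of certificate. Let $\mathcal W$ consist of the assignments whose domain belongs to $\mathcal G$ and which use at most two states. Every partial assignment that is not diffuse contains a member of $\mathcal W$. By (2) and Lemma 6(a),
$$\sum_{W\in\mathcal W}p^{|W|}\le q^2\sum_{G\in\mathcal G}(2p)^{|G|}\le q^2e^{-20\omega}\le\frac14 .$$

Next, for each $\xi\in[q]^T$, apply Lemma 6(b) to $U\times[q]$ with weights $h_{j,a}^2$ and $t=|T|$. This gives a family $\mathcal W_\xi$, depending only on $\xi$, with $\sum_{W\in\mathcal W_\xi}p^{|W|}\le1/4$. Every $x\in[q]^U\setminus\mathcal E_\xi$ contains a member of $\mathcal W\cup\mathcal W_\xi$.

Build a tree whose root is labeled $\xi_0$. A node labeled $\xi$ has one child, labeled $\xi\cup W$, for each $W\in\mathcal W\cup\mathcal W_\xi$ that is a partial assignment on sites outside the domain of $\xi$. The sum of $p^{|\xi|}$ over a generation is at most half the sum over the previous generation. Hence the sum over all nodes is at most $2p^{|\xi_0|}$.

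Now take $x\supseteq\xi_0$ with $m(x)\le D$, and start at the root. At a node $\xi\subseteq x$, if $x\setminus\xi\notin\mathcal E_\xi$, move to a child $\xi\cup W$ with $W\subseteq x\setminus\xi$. Certificates are nonempty, so the walk stops. At its last node we have $x\setminus\xi\in\mathcal E_\xi$, and $H(\xi)\le(D+1)|\xi|$ by (3).

For a fixed $\xi$ satisfying this energy bound, Lemma 7 and (5) give
$$\mathbb P(\xi\subseteq X,\ X\setminus\xi\in\mathcal E_\xi)\le e^{(D+3)|\xi|}\frac{\mathcal Z_U}{\mathcal Z_{[n]}}\le p^{|\xi|}.$$
A union bound over the nodes proves (7). Summing (7) over $\xi_0\in\mathcal W$ proves (8). ∎

### 4.4 Proof of Theorem 1

Here $m(X)\le\rho(J)\le D$ always, so (7) bounds $\mathbb P(\xi_0\subseteq X)$ itself.

**Step 1: a covariance bound.** Let $y$ encode $X\sim\mu$. For $t\in[0,1]$, let $Y_t=tB^{1/2}y+\mathsf W_t$, where $\mathsf W$ is an independent standard Brownian motion in $\mathbb R^{n\times q}$. Then $(X,Y_1)$ has the law of $(X,B^{1/2}Z)$. The conditional law of $X$ given $(Y_s)_{s\le t}$ is
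$$\mu_t(x)\propto\exp\Big(\frac{1-t}2\langle y,Jy\rangle+\langle B^{1/2}Y_t,y\rangle\Big).$$

Given $Y_t$, draw $X^1,X^2$ independently from $\mu_t$, with encodings $y^1,y^2$. Each has marginal law $\mu$. Let $S_a$ be the set of sites at which at least one of them is in state $a$. Let $\mathcal B$ be the event that $\|J_{S_a}\|>1/4$ for some $a$.

If $G\subseteq S_a$, then $G$ splits into a part on which $X^1=a$ and a part on which $X^2=a$. There are $2^{|G|}$ splittings. Applying (7) to the larger part gives $\mathbb P(G\subseteq S_a)\le2(2\sqrt p)^{|G|}$. By (2) and Lemma 6(a),
$$\mathbb P(\mathcal B)\le2qe^{-20\omega}.$$

Condition further on $y^1+y^2$, which determines $\mathcal B$. At a site where the replicas take distinct states $a_i<b_i$, write $y^1_i-y^2_i=s_id_i$, where $d_i=e_{a_i}-e_{b_i}\in\mathbb R^q$ and $s_i=\pm1$. The field terms of $\mu_t\otimes\mu_t$ depend only on $y^1+y^2$. By the parallelogram identity, $s$ is a zero-field Ising model with matrix
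$$Q_{ij}=\tfrac12(1-t)J_{ij}\langle d_i,d_j\rangle .$$
The coordinate $d_{ia}$ vanishes unless $i\in S_a$. So, off $\mathcal B$, every vector $v$ satisfies
$$|v'Qv|\le\frac12\sum_a\|J_{S_a}\|\sum_iv_i^2d_{ia}^2\le\frac14|v|^2 .$$

Let $u\in\mathbb R^{n\times q}$ be a unit vector with rows $u_i$. Off $\mathcal B$, Lemma 5 bounds the conditional mean of $\langle u,y^1-y^2\rangle^2$ by $2\sum_i\langle u_i,d_i\rangle^2\le4$. On $\mathcal B$ this square is at most $2n$. The variance of $\langle u,y\rangle$ under $\mu_t$ is half the mean of the square, so
$$\|\operatorname{Cov}_{\mu_t}(y)\|\le2+n\,\mathbb P(\mathcal B\mid Y_t).$$

**Step 2: a weak Poincaré inequality.** Fix $f:[q]^n\to\mathbb R$ and put $v(t)=\mathbb E\operatorname{Var}_{\mu_t}(f)$. By Itô's formula,
$$d\mu_t(f)=\big\langle B^{1/2}\operatorname{Cov}_{\mu_t}(y,f),\ dY_t-B^{1/2}\mu_t(y)\,dt\big\rangle,$$
and the second argument is the increment of a Brownian motion. Hence $v'(t)=-\mathbb E|B^{1/2}\operatorname{Cov}_{\mu_t}(y,f)|^2$. By Cauchy–Schwarz, Step 1 and $q\le n\le e^\omega$,
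$$v'(t)\ge-3R\,\mathbb E\big[\|\operatorname{Cov}_{\mu_t}(y)\|\operatorname{Var}_{\mu_t}(f)\big]\ge-6R\big(v(t)+e^{-18\omega}\|f\|_\infty^2\big).$$
Integrating over $[0,1]$ gives
$$\mathbb E\operatorname{Var}(f\mid Z)\ge e^{-6R}\operatorname{Var}_\mu(f)-e^{-18\omega}\|f\|_\infty^2.\tag{9}$$

**Step 3: conclusion.** Since $\operatorname{Var}_\mu(Pf)\le\operatorname{Var}(\mathbb E[f\mid Z])$, inequality (9) yields
$$\operatorname{Var}_\mu(Pf)\le(1-e^{-6R})\operatorname{Var}_\mu(f)+e^{-18\omega}\|f\|_\infty^2 .$$
Take $f=\nu/\mu$. The density of $\nu P^t$ is $P^tf$, which is bounded by $M$. Iterating,
$$\operatorname{Var}_\mu(P^tf)\le M^2\big(\exp(-e^{-6R}t)+e^{6R-18\omega}\big).$$
The total variation distance is at most half the square root of this variance. Since $\omega\ge3R$ for $n\ge n_0$, part (i) follows.

For (ii), let $\mu^{(k)}$ be the model with matrix $(k/K)J$. Each of these matrices satisfies the hypotheses, and $\mu^{(0)}$ is uniform. Since $|\langle y,Jy\rangle|\le Rn\le K$, we have $\mu^{(k-1)}\le e\,\mu^{(k)}$. Markov kernels contract total variation, so the errors of the stages add. By (i), the error after any stage is at most
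$$\frac{eK}2\Big(\frac\epsilon{3K}+e^{-8\omega}\Big)\le\epsilon .$$

For (iii), write
$$\mathcal Z(J)=q^n\prod_{k=0}^{K-1}\mathbb E_{\mu^{(k)}}\exp\big(\langle y,Jy\rangle/(2K)\big).$$
Each integrand lies in $[e^{-1/2},e^{1/2}]$. Make $O(K^2\epsilon^{-2}\log K)$ independent runs of Algorithm 1 with accuracy $\epsilon/(10K)\ge e^{-5\omega}$, recording the state after each stage. By Hoeffding's inequality, with probability at least $3/4$ the empirical means estimate every factor within relative error $\epsilon/(2K)$. Their product gives the estimate. ∎

### 4.5 Proof of Theorem 2

A configuration with $m(x)>1/8$ is not diffuse, so (i) follows from (8). Part (ii) follows from (i), because $m(X)\le\rho(J)$.

For (iii), let $T$ attain $\rho=\rho(J)$, and let $U=[n]\setminus T$. The entry bound gives $\rho\le|T|\omega^{-2}/2$, so $|T|\ge\omega^2$. A constant assignment on $T$ has $H=(1-1/q)\rho|T|$. This is at least $(\rho-1)|T|$, because $\rho\le R\le q$. By (5),
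$$\mathcal Z_{[n]}\ge e^{(\rho-1)|T|}\mathcal Z_U.$$

Let $x\in[q]^n$ be diffuse, with restriction $\xi$ to $T$. For $j\in U$ with $x_j=a$,
$$h_{j,x_j}=(J\mathbf 1_{\xi^{-1}(a)})_j-(J\mathbf 1_T)_j/q .$$
Each class of $x$ spans a submatrix of norm at most $1/4$. Therefore
$$\Big(\sum_{j\in U}h_{j,x_j}^2\Big)^{1/2}\le\Big(\frac14+\frac Rq\Big)|T|^{1/2}\le|T|^{1/2},$$
and so $x\setminus\xi\in\mathcal E_\xi$. Also $H(\xi)\le|T|$ by (3). Summing Lemma 7 over the at most $q^{|T|}$ possible restrictions,
$$\mathbb P(X\text{ is diffuse})\le\exp\big((\log q+4-\rho)|T|\big)\le e^{-\omega^2}.$$
Together with (8), this gives $\mathbb P(m(X)\le D)\le e^{-\omega^2}+2q^2e^{-20\omega}\le e^{-\omega}$. ∎

## 5 Proof of Theorem 3

### 5.1 Zero field

We use ordered complete graphs as gadgets, as Galanis, Kalavasis and Kandiros (2024) do for $q=2$. Fix a rational $b\in(\beta_o(q),\gamma)$. On the probability simplex, the function
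$$F(u)=\sum_au_a\log u_a-\frac b2|u|^2$$
has exactly $q$ minimizers. They are $u^a=\frac{1-r}q\mathbf 1+re_a$, $a\in[q]$, for some $r\in(0,1)$ (Ellis and Wang, 1990; the case $q=2$ is classical). Since $F$ is analytic near these points, the Łojasiewicz inequality gives $c,\ell>0$ such that $F(u)-\min F\ge c\min_a|u-u^a|^\ell$.

Let a graph have $N$ vertices, $N$ large, and edge set $E$. It is NP-hard to find a labeling of its vertices by $[q]$ with the fewest monochromatic edges. Replace each vertex by a block of $k=N^L$ sites, where $L>5\ell+6$ is a fixed integer. For $i\ne j$, set
$$J_{ij}=\begin{cases}b/k&\text{if $i,j$ lie in the same block},\\-N^2/k^2&\text{if they lie in adjacent blocks},\\0&\text{otherwise.}\end{cases}$$
Then $\|J\|\le b+N^3/k\le\gamma$ and $\max|J_{ij}|\le(Nk)^{-1/2}$.

Let $u_v$ be the vector of state frequencies in block $v$. The model is a product of Curie–Weiss models, reweighted by
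$$\exp\Big(-N^2\sum_{vw\in E}\langle u_v,u_w\rangle\Big)\in[e^{-N^4},1].$$
Under the product law, $\mathbb P(u_v=u)\le k^{O(1)}e^{-k(F(u)-\min F)}$ by Stirling's formula. So, outside an event of probability at most $e^{-N^5}$, each $u_v$ is within $N^{-5}$ of some $u^{a_v}$. The exceptional event remains negligible after reweighting.

Off this event, the labels $a_v$ are independent and uniform under the product law, and
$$\langle u_v,u_w\rangle=\frac{1-r^2}q+r^21\{a_v=a_w\}+O(N^{-5}).$$
Hence under $\mu$ the law of the labels is within $o(1)$ of the law proportional to $\exp(-r^2N^2\,\#\{\text{monochromatic edges}\})$. The latter gives mass at most $q^Ne^{-r^2N^2}$ to labelings that are not optimal. A sampler with error $1/2$ thus finds an optimal labeling with probability at least $1/2-o(1)$, which implies NP = RP.

### 5.2 A small field

The idea is to amplify the field through a large reservoir of sites. Take a two-state instance $J^0$ from Section 5.1, on $n_1$ sites, with $\|J^0\|\le(2+\gamma)/2$. Regard it as a $q$-state model. Add $M=n_1^{2L'}$ new sites, where $L'$ is a fixed integer with $L'(1-2\kappa)\ge5$. Couple each new site to each old site with weight $w=n_1^{-2}M^{-1/2}$, and to no other site.

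The norm increases by at most $w\sqrt{Mn_1}=o(1)$. The entries are at most $(\log n)^{-2}$, where $n=M+n_1$. Choose a rational $h\in[M^{-\kappa}/4,M^{-\kappa}/2]$, so that $h\le n^{-\kappa}$.

Let $N_a$ count the old sites in state $a$, and let $\pi$ be the probability vector with $\pi_a\propto e^{h1\{a\le2\}}$. Summing out the new sites multiplies the weight of the old configuration by a constant times
$$\Big(\sum_a\pi_ae^{wN_a}\Big)^M=\exp\Big(Mw\pi_3n_1+Mw(\pi_1-\pi_3)(N_1+N_2)+O(Mw^2n_1^2)\Big).$$
The error term is $o(1)$. Since $\pi_1-\pi_3\ge h/(3q)$, the coefficient of $N_1+N_2$ exceeds $n_1^2$ for large $n_1$. The energy under $J^0$ and the entropy of the old sites are both $O(n_1)$. So with probability $1-o(1)$ all old sites are in states $1$ and $2$. On that event their law is within $o(1)$ of the two-state model with matrix $J^0$, and the reduction of Section 5.1 applies. ∎

## 6 Discussion

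For large $q$ and couplings satisfying (A), the annealed AG sampler works until $\rho(J)$ is within $O(1+\log R)$ of the ordering transition. Sampling becomes NP-hard in the same window.

The results have three limitations. First, $C_0$ is large, so Theorems 1 and 2 say nothing about the small values of $q$ used in simulations, and they do not locate the threshold inside the window. Second, the entry bound excludes graphs of bounded degree. In Theorem 1 it is used only through Lemma 6(a), and it would be interesting to know whether a bound on the spectral width alone suffices. Third, we have not shown that the AG sampler mixes from a uniform start without annealing.

## Appendix: Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 5

We follow Bauerschmidt and Bodineau (2019). Let $\bar Q=Q+I/4$, so that $0\preceq\bar Q\preceq I/2$. Tilt the law of $s$ by $e^{\langle b,s\rangle}$ for an arbitrary $b$, and let $z\mid s\sim N(\bar Q^{1/2}s,I)$. Given $z$, the spins are independent with means $\tanh((\bar Q^{1/2}z+b)_i)$.

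The negative log-density of $z$ has Hessian at least $I-\bar Q\succeq I/2$. So $z$ satisfies a Poincaré inequality with constant $2$. The function $\mathbb E[\langle g,s\rangle\mid z]$ has squared gradient at most $|g|^2/2$. By the law of total variance, $\operatorname{Var}\langle g,s\rangle\le2|g|^2$ under every tilt.

At $b=0$ the mean vanishes, which gives the first claim. The function $t\mapsto\log\mathbb Ee^{t\langle g,s\rangle}$ vanishes at $0$ together with its derivative, and its second derivative is at most $2|g|^2$. This gives the second claim. ∎

### A.2 A covering lemma

The next lemma is a form of Talagrand's selector process conjecture, proved by Park and Pham (2024). The proof uses their minimal fragments and the truncation idea of Bednorz, Martynek and Meller (2022). We include it because we need the dependence on $\alpha$ and $\delta$. Write $\Omega_\theta$ for the random subset of $\Omega$ that contains each element independently with probability $\theta$.

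**Lemma 9.** *Let $\Lambda$ be a family of probability vectors on a finite set $\Omega$, and let $\alpha,\theta\in(0,1)$. Call $Y\subseteq\Omega$ rich if $w(Y)\ge1-\alpha$ for some $w\in\Lambda$, and poor otherwise. Suppose that $\mathbb P(\Omega_\theta\text{ is rich})\le\delta<1$. Then there is a family $\mathcal G$ of nonempty sets such that the support of each $w\in\Lambda$ contains a member of $\mathcal G$, and*
$$\sum_{G\in\mathcal G}\Big(\frac{\alpha\theta}{2e}\Big)^{|G|}\le\frac\delta{1-\delta}.$$

*Proof.* For $w\in\Lambda$, $Y\subseteq\Omega$ and $u\in[0,1]$, let
$$\phi_{w,Y}(u)=\sum_{i\in\Omega}\big(1\{i\in Y\}-1+\alpha\big)\min(w_i,u).$$
Suppose $Y$ is poor. Then $\phi_{w,Y}(0)=0>\phi_{w,Y}(1)$. Let $u(w,Y)$ be the largest point at which $\phi_{w,Y}\ge0$, and put $I(w,Y)=\{i:w_i>u(w,Y)\}$. The function is piecewise linear, so at $u(w,Y)$ it vanishes and has negative right slope. Computing this slope gives
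$$|I(w,Y)\setminus Y|>\alpha|I(w,Y)|.\tag{10}$$
Let $\mathcal G(Y)$ consist of the inclusion-minimal sets among $I(w,Y)\setminus Y$, $w\in\Lambda$. These sets are nonempty, and the support of each $w$ contains one of them.

Fix $V\subseteq\Omega$ and $t\ge1$. We count the pairs $(Y,G)$ with $Y$ poor, $G\in\mathcal G(Y)$, $|G|=t$ and $Y\cup G=V$. Suppose there is one such pair, and write $G=I\setminus Y$ with $I=I(w,Y)$ and $u=u(w,Y)$. Then $I\subseteq V$ and $\phi_{w,V}(u)=tu$. In particular $V$ is rich, because
$$w(V)-(1-\alpha)=\phi_{w,V}(u)+\alpha\sum_{i\in I}(w_i-u)\ge0.$$

Let $(Y',G')$ be any pair being counted. Removing $t$ elements from $V$ lowers $\phi_{w,V}(u)$ by at most $tu$, so $\phi_{w,Y'}(u)\ge0$. Hence $I(w,Y')\subseteq I\subseteq V$, and so $I(w,Y')\setminus Y'\subseteq G'$. Minimality of $G'$ forces equality, and thus $G'\subseteq I$. By (10), the number of pairs is at most $\binom{|I|}t\le(e/\alpha)^t$.

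Each pair satisfies $\mathbb P(\Omega_\theta=Y)\le\theta^{-t}\,\mathbb P(\Omega_\theta=V)$. Summing over $t$ and over rich $V$,
$$\mathbb E\Big[1\{\Omega_\theta\text{ is poor}\}\sum_{G\in\mathcal G(\Omega_\theta)}\Big(\frac{\alpha\theta}{2e}\Big)^{|G|}\Big]\le\delta\sum_{t\ge1}2^{-t}=\delta .$$
Poor sets have probability at least $1-\delta$, so $\mathcal G(Y)$ works for some poor $Y$. ∎

### A.3 Proof of Lemma 6

We use the random paving theorem of Bourgain and Tzafriri (1991), as stated by Tropp (2008, Theorem 5 with $\gamma=1$). Together with monotonicity in $\theta$, it gives the following.

> For each $\varepsilon\in(0,1)$ there is $N_0(\varepsilon)$ such that the following holds. Let $N\ge N_0(\varepsilon)$, and let $M$ be an $N\times N$ matrix with $\|M\|=1$ and $|M_{ij}|\le(\log N)^{-2}$. If $\theta\le(\varepsilon/200)^4$ and $k=2\lceil\log N\rceil$, then $\mathbb E\|M_{[N]_\theta}\|^k\le\varepsilon^k$.

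(a) Take $N=\lceil2e^\omega\rceil\ge2n$. Let $M$ be the direct sum of $J/(2R)$ and the $(N-n)\times(N-n)$ matrix with all entries $1/(N-n)$. Put $\varepsilon=e^{-11}/(16R)$ and $\theta=(\varepsilon/200)^4$. For $n\ge n_0$ the theorem applies, and Markov's inequality gives
$$\mathbb P\big(\|J_{[n]_\theta}\|>1/8\big)\le e^{-11k}\le e^{-22\omega}.$$

Apply Lemma 9 with $\alpha=(16R)^{-2}$ and
$$\Lambda=\{(v_i^2)_{i\in[n]}:\ |v|=1,\ |v'Jv|>1/4\}.$$
Every $S$ with $\|J_S\|>1/4$ contains the support of a member of $\Lambda$. If $Y$ is rich, then some such $v$ is within $\sqrt\alpha$ of its restriction to $Y$. Hence $\|J_Y\|>1/4-2R\sqrt\alpha=1/8$, and we may take $\delta=e^{-22\omega}$. Finally, $\alpha\theta/(2e)=c_1R^{-6}$ for a universal $c_1\in(0,1)$, and $\delta/(1-\delta)\le e^{-20\omega}$.

(b) If $t=0$, the empty family works. Otherwise let $\Lambda$ consist of the normalized restrictions of the weights to the sets of weight greater than $t$. Take $\alpha=1/2$ and $\theta=1/(10R^2)$. A rich set has weight greater than $t/2$, while $\Omega_\theta$ has mean weight at most $t/10$. So Lemma 9 applies with $\delta=1/5$. Since $\alpha\theta/(2e)\ge(110R^2)^{-1}$, the claim follows. ∎
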